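# On the Optimal Rate of Cache-Aided Multi-User Private Information Retrieval with Small Secret Caches and More Files than Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cache-aided multi-user private information retrieval, $K$ users with caches of size $M$ each retrieve one of $N$ files from $S$ non-colluding databases. Rajput and Rajan let the users choose secretly what to store from an off-peak broadcast, and gave a scheme for $N\le K$ at one small cache size. We study how much secret placement can achieve when $N>K$, for one delivery phase with arbitrary demands and with the broadcast not counted in the rate.

For $M\le 1/(SK+1)$, we prove that the optimal rate of linear schemes is exactly $1-M$ times its value without caches. If also $N\le 2K$ or $K$ divides $N$, the optimal rate over all schemes, linear or not, is
$$(1-M)\sum_{n=1}^{N}S^{-\lfloor (n-1)/K\rfloor}.$$
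For $K<N<2K$, a second lower bound shows that this formula fails as soon as $M$ exceeds $1/(SK+1)$. If the caches are known to the databases, or the broadcast is merely divided among the users, at most a fraction $K/N$ of the saving in this formula is possible. Our general scheme broadcasts the whole library off-peak. For $N\le 2K$ and a smaller cache size, the sum of the files suffices.

**Index Terms:** Private information retrieval, coded caching, coded placement, lower bounds.

## I. Introduction

Private information retrieval (PIR) lets a user download a file from replicated databases without any one of them learning which file it is [2]. Sun and Jafar found the minimum download [3]. Banawan and Ulukus studied multi-message PIR (MPIR), where $K$ of the $N$ files are wanted, and found the minimum download when $N\le 2K$ or $K\mid N$ [4].

For a single user with a cache, Tandon showed that memory sharing is optimal if the databases know the cache [5]. Larger gains are possible from an unknown uncoded cache [6] or from unknown coded side information [7]. Zhang et al. introduced cache-aided multi-user PIR (MuPIR), with caches known to the databases [8]. Their product design (PD) combines [3] with the coded caching scheme of [9]. It is within a factor of $8$ of optimal, and is optimal for $M\ge N(K-1)/K$. Vaidya and Rajan gave schemes based on placement delivery arrays [10].

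Rajput and Rajan [1] brought two ideas to small caches. The users store sums of subfiles, as in the scheme of Chen, Fan and Letaief (CFL) [11], and they decide in secret who stores which sum. The scheme of [1] assumes that $N\le K$ and that every file is demanded. Its rate can be rewritten as $N(1-M)$, which is the cut-set bound. For privacy among the users, Lu et al. reached the same line for $N\le K$ and $M\le 1/(K+1)$ by randomizing each file separately in a CFL-type placement [12].

When $N>K$, this approach meets an obstacle. A cached sum of all the files is useful only after the files that nobody wants have been cancelled from it, and downloading parts of those files appears wasteful. We show that privacy already forces every linear MPIR scheme to download enough about the unwanted files. With secret placement, the users can make this unavoidable download coincide with the terms that they must cancel.

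*Notations:* We write $[n]=\{1,\dots,n\}$, $W_T=(W_i)_{i\in T}$, $T^c=[N]\setminus T$, $W_{-j}=W_{\{j\}^c}$ and $Z_{1:k}=(Z_1,\dots,Z_k)$. Throughout, $S\ge2$, $1\le K<N$ and $0\le M<1$. We put
$$D=\sum_{n=1}^{N}S^{-\lfloor (n-1)/K\rfloor}. \tag{1}$$
Thus $D=K+(N-K)/S$ if $N\le 2K$, and $D=K(1+S^{-1}+\dots+S^{1-N/K})$ if $K\mid N$.

### A. Cache-aided MuPIR with secret placement

The files $W_1,\dots,W_N$ are independent and uniform on $\mathbb F^L$, where $\mathbb F$ is a finite field. Each database stores all of them.

In the placement phase, a database broadcasts a function $Z$ of the files, of at most $BL$ symbols. The users jointly draw a key $\kappa$, which is independent of the files and demands and is unknown to the databases. User $k$ stores a function $Z_k$ of $(Z,\kappa)$, of at most $ML$ symbols. In [1], the key is a permutation of $[K]$ and $B=KM$. As in [1], the key is not charged to the caches, since one key can serve arbitrarily many stripes of the files.

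There is one delivery phase, with an arbitrary demand vector $\theta=(d_1,\dots,d_K)\in[N]^K$. The users jointly generate queries $Q_1,\dots,Q_S$ from $\theta$, $\kappa$ and fresh randomness. The variable $\Omega=(\kappa,Q_{1:S})$ takes finitely many values and is independent of the files. Database $s$ broadcasts an answer $A_s$, which is a function of $Q_s$ and the files and whose length is determined by $Q_s$. We write $A=A_{1:S}$ and require the following.

- **Correctness:** $H(W_{d_k}\mid A,Z_k,\Omega)=0$ for all $\theta$ and $k$.
- **Privacy:** for each $s$, the distribution of $Q_s$ is the same for all $\theta$. Equivalently, $(Q_s,A_s,W_{[N]},Z)$ is independent of $\theta$.

The rate $R$ is the expected total length of the answers divided by $L$. Let $R^*(M)$ be the infimum of the rates at cache size $M$, over all $\mathbb F$, $L$ and $B$. Let $R^*_{\rm lin}(M)$ be the infimum over *linear* schemes, in which the caches and answers are linear in the files for each value of $\Omega$.

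### B. Our contributions

Let $D_{\rm lin}$ be the optimal download cost of linear MPIR, defined in Section II.

- In Subsection III-A, we turn any linear MPIR scheme into a cache-aided scheme. For $M\le 1/(SK+1)$ this gives $R^*_{\rm lin}(M)\le(1-M)D_{\rm lin}$. For $N\le2K$, the subpacketization level at $M=1/(SK+1)$ is $SK+1$.
- In Subsection IV-A, we prove the matching lower bounds. For $M\le 1/(SK+1)$ we obtain $R^*_{\rm lin}(M)=(1-M)D_{\rm lin}$ for all $N>K$, and $R^*(M)=(1-M)D$ if $N\le2K$ or $K\mid N$. To our knowledge, the optimal rate at small positive cache sizes was not previously known for any $N>K\ge2$.
- In Subsection IV-B, we show that the endpoint $1/(SK+1)$ is best possible if $K<N<2K$ or $K=1$. If $K\mid N$, the best endpoint lies between $1/(SK+1)$ and $1/(S+K)$.
- In Subsection IV-C, we prove that $R\ge(1-B/N)D$. Hence for $M>0$ the rate $(1-M)D$ is out of reach both in the model of [8] and with $B=KM$ as in [1].
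- For $N\le 2K$, we give two further schemes. The first attains $(1-M)D$ at a smaller cache size, using only the sum of the files and one secret permutation (Subsection III-B). The second determines $R^*(M)$ within a factor $1/(1-SM^2)$ for $M<1/\sqrt S$, however large $K$ is (Subsection III-C).

## II. Multi-Message PIR and the Unwanted Files

Consider messages $V_1,\dots,V_N\in\mathbb F^\ell$, stacked into a vector $V$. A *linear MPIR scheme* of length $\ell$ assigns to each $K$-subset $P\subset[N]$ a random tuple of matrices $(C_1,\dots,C_S)$ with two properties:

1. Each $V_i$ with $i\in P$ is a linear function of the answers $C_1V,\dots,C_SV$.
2. The distribution of each $C_s$ does not depend on $P$.

Its *cost* is the expected total number of rows divided by $\ell$. Let $D_{\rm lin}$ be the infimum of the costs over all fields and lengths.

**Theorem 1** ([4, Theorem 1 and Corollary 3]). *If $N\le2K$ or $K\mid N$, the minimum cost of MPIR is $D$, and a linear scheme attains it.*

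Let $C$ be the matrix obtained by stacking $C_1,\dots,C_S$. Let $C^{(j)}$ and $C_s^{(j)}$ consist of the $\ell$ columns that multiply $V_j$. We say that the scheme has *side rank at least $\rho$* if $\operatorname{rank}C^{(j)}\ge\rho$ for every $P$, every $j\notin P$ and every realization.

**Example 1.** Let $S=2$, $N=4$, $K=2$ and $\ell=10$. Permute the symbols of each message independently at random, and call the results $a,b,c,d$. The following queries, of the type used in [4], retrieve $a$ and $b$.

| DB1 | DB2 |
|---|---|
| $a_1,a_2,b_1,b_2,c_1,c_2,d_1,d_2$ | $a_3,a_4,b_3,b_4,c_3,c_4,d_3,d_4$ |
| $a_5+c_3,\ a_6+d_3,\ b_5+c_4,\ b_6+d_4$ | $a_8+c_1,\ a_9+d_1,\ b_7+c_2,\ b_8+d_2$ |
| $a_7+b_3,\ c_5+d_5$ | $a_1+b_9,\ c_6+d_6$ |
| $a_3+b_{10}+c_6+d_6$ | $a_{10}+b_1+c_5+d_5$ |

Each database is asked for two symbols of each message, one sum for each pair of messages, and one sum of all four. No symbol occurs twice at a database. This form is invariant under relabelling the messages, so the scheme is private when the types of sums are listed in a fixed order. The cost is $3=D$ and the side rank is $6$.

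### A. A scheme for $N\le 2K$

We will use the following asymmetric form of the first scheme in [4]. Let $\Gamma$ be a $K\times N$ matrix in which any $K$ columns are independent, and let $\ell=Su$. Permute the symbols of each message independently at random, and cut message $i$ into blocks $v_i(1),\dots,v_i(S)$ of length $u$. Database $1$ sends $v_i(1)$ for all $i$. Database $s\ge2$ sends
$$\sum_{i\in P}\Gamma_{a,i}\,v_i(s)+\sum_{j\notin P}\Gamma_{a,j}\,v_j(1),\qquad a\in[K]. \tag{2}$$
The second sum is known from database $1$, so all wanted blocks can be decoded. Each database sees one independent, uniformly random list of $u$ positions per message. The download is $(N+(S-1)K)u=D\ell$ symbols, and the side rank is $u=\ell/S$.

### B. The side rank of an arbitrary linear scheme

Privacy makes the value $\ell/S$ available in general.

**Lemma 1.** *For every linear MPIR scheme there is one of no larger cost, of some length $\ell$, whose side rank is at least $\ell/S$.*

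*Proof.* Replace each $C_s$ by the reduced echelon basis of its row space, so that only finitely many tuples can occur. For the given field and length, the probability assignments satisfying 1) and 2) form a nonempty polytope defined over the rationals. The cost is linear on it. We may therefore assume that all probabilities are multiples of $1/n$ for some integer $n$.

For each $P$, list $n$ tuples with multiplicities proportional to their probabilities, and put the list in uniformly random order. Take messages consisting of $n$ segments, and apply the $t$-th tuple to the $t$-th segment. Let $\ell$ be the new length. Database $s$ sees a uniformly shuffled multiset of matrices, and this multiset does not depend on $P$. So the new scheme is private and has the same cost.

In the new scheme, $r_{s,j}=\operatorname{rank}C_s^{(j)}$ is a sum of ranks over that multiset. It therefore depends neither on $P$ nor on the order. Choosing $P\ni j$ gives $\sum_s r_{s,j}\ge\ell$, since $V_j$ is then decodable. Hence $\operatorname{rank}C^{(j)}\ge\max_s r_{s,j}\ge\ell/S$ for every $P$. ∎

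## III. Cache-Aided MuPIR with More Files than Users

We begin with the smallest case that has several users.

**Example 2.** Let $S=2$, $N=3$, $K=2$, $\mathbb F=\mathbb F_2$ and $L=5$. The users apply independent, secret, uniformly random invertible matrices to the three files, and call the results $a,b,c$. They store
$$Z_1=a_1+b_1+c_1,\qquad Z_2=a_2+b_2+c_2,$$
so $M=1/5$. The queries for three of the demand vectors are as follows.

| $\theta$ | DB1 | DB2 |
|---|---|---|
| $(1,2)$ | $a_2,a_3;\ b_1,b_3;\ c_1,c_2$ | $a_4+c_1,\ a_5+c_2,\ b_4+c_1,\ b_5+c_2$ |
| $(3,1)$ | $a_1,a_3;\ b_1,b_2;\ c_2,c_3$ | $a_4+c_4,\ a_5+c_5,\ b_1+c_4,\ b_2+c_5$ |
| $(1,1)$ | $a_1+a_2,a_3;\ b_1,b_2;\ c_1,c_2$ | $a_4+c_1,\ a_5+c_2,\ b_3+c_1,\ b_4+c_2$ |

In each row, a user obtains four combinations of its file from the answers and the fifth from its cache. Each database sees a uniformly random pair of linearly independent combinations of each file, arranged in a fixed form. The rate is $2$, compared with $D=5/2$ without caches.

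### A. The proposed scheme

Fix an integer $m\ge1$ and a linear MPIR scheme of length $\ell$, cost $\delta$ and side rank at least $Km$. In particular, $Km\le\ell$. Extending the field preserves all these properties, so assume that $|\mathbb F|>(N-K)Km$.

**Subpacketization:** Each file has $L=\ell+m$ symbols.

**Placement phase:** The library is broadcast. The key consists of independent, uniformly random invertible $L\times L$ matrices $G_1,\dots,G_N$. (Such matrices are used to hide queries in [13].) Put $Y_i=G_iW_i$, and let $Y_{i,1},\dots,Y_{i,K}$ be the first $K$ blocks of $m$ symbols of $Y_i$. User $k$ stores the CFL sum
$$Z_k=Y_{1,k}+Y_{2,k}+\dots+Y_{N,k}.$$

**Delivery phase:** The users choose a $K$-set $P$ containing all the demands, and draw $(C_1,\dots,C_S)$ for $P$ independently of the key. They then choose a matrix $\Lambda$ with $Km$ rows such that
$$\operatorname{rank}\big(\Lambda C^{(j)}\big)=Km\qquad\text{for all } j\notin P. \tag{3}$$
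To see that $\Lambda$ exists, select $Km$ independent columns of each $C^{(j)}$, $j\notin P$. The determinant of $\Lambda$ times these columns is a nonzero polynomial of degree $Km$ in the entries of $\Lambda$. The product of these $N-K$ polynomials has degree less than $|\mathbb F|$, so it is nonzero at some point.

Next, the users define a message $V_i=E_iY_i\in\mathbb F^\ell$ for each file.

1. *File $i$ is demanded.* Let $k_0$ be the first user who demands it. Subtract $Y_{i,k_0}$ from each other block $Y_{i,k}$ with $d_k=i$, and then delete $Y_{i,k_0}$. What remains of $Y_i$ is $V_i$.
2. *File $i$ is in $P$ but is not demanded.* Let $V_i$ be the first $\ell$ symbols of $Y_i$.
3. *File $j$ is not in $P$.* By (3), there is an invertible $\ell\times\ell$ matrix $F_j$ whose first $Km$ rows are $\Lambda C^{(j)}$. Let $V_j$ be $F_j^{-1}$ times the first $\ell$ symbols of $Y_j$. Then
$$\Lambda C^{(j)}V_j=(Y_{j,1},\dots,Y_{j,K}). \tag{4}$$

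In each case, $E_i$ is an $\ell\times L$ matrix of rank $\ell$. All choices follow fixed rules, so the $E_i$ depend only on $\theta$ and $C_{1:S}$. The query to database $s$ is
$$Q_s=(C_s,\ E_1G_1,\dots,E_NG_N).$$
The database computes $V_i=E_iG_iW_i$ for all $i$ and sends $A_s=C_sV$.

**Decoding:** Every user obtains $V_P$ from the answers. By (4), it can then compute
$$\Lambda A-\sum_{i\in P}\Lambda C^{(i)}V_i=\sum_{j\notin P}(Y_{j,1},\dots,Y_{j,K}).$$
Thus user $k$ knows $\sum_{j\notin P}Y_{j,k}$. For each $i\in P\setminus\{d_k\}$, the block $Y_{i,k}$ appears unchanged in $V_i$. Subtracting these terms from $Z_k$ leaves $Y_{d_k,k}$. By rule 1, this block and $V_{d_k}$ determine $Y_{d_k}$, and hence $W_{d_k}$.

**Theorem 2.** *The proposed scheme has cache size $M=m/(\ell+m)$ and rate $(1-M)\delta$. Starting from any linear MPIR scheme, the parameters can be chosen, without increasing the cost, so that $M$ is any prescribed rational number in $(0,1/(SK+1)]$.*

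*Proof.* Each cache holds $m$ symbols, and the expected download is $\delta\ell=(1-M)\delta L$.

Now let $M=a/b$ with $(SK+1)a\le b$. Take the scheme given by Lemma 1, of length $\ell_1$, and repeat it independently on $b-a$ segments. The result has length $\ell=(b-a)\ell_1$ and side rank at least $(b-a)\ell_1/S\ge Ka\ell_1$. So we may take $m=a\ell_1$. ∎

**Example 3.** For $N\le2K$, use Subsection II-A with $u=K$ and $m=1$. With $SK+1$ symbols per file, this gives
$$(M,R)=\left(\frac1{SK+1},\ \frac{K\,(N+(S-1)K)}{SK+1}\right).$$
For $(S,N,K)=(2,4,2)$, Example 1 allows $m=3$. This gives the rate $(1-M)D$ at $M=3/13$, which is larger than $1/(SK+1)=1/5$.

**Theorem 3.** *In the proposed scheme, the distribution of each $Q_s$ is the same for all $\theta\in[N]^K$.*

*Proof.* Fix $\theta$ and condition on $C_{1:S}$. The $E_i$ are then fixed, and the $G_i$ remain independent and uniform. The invertible matrices act transitively, by right multiplication, on the $\ell\times L$ matrices of rank $\ell$. So the products $E_iG_i$ are independent and uniform on that set.

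This conditional distribution depends neither on $\theta$ nor on $C_{1:S}$. The remaining part $C_s$ of the query has a distribution that does not depend on $P$. ∎

### B. A scheme that broadcasts only the sum of the files

The next scheme stays closer to [1]. The users store disjoint pieces of the sum of the files, chosen by one secret permutation, and discard the rest.

**Theorem 4.** *Let $N\le2K$ and $M=1/\big(1+K(S+S^2+\dots+S^{N-1})\big)$. The rate $(1-M)D$ is achievable with the broadcast $Z=W_1+\dots+W_N$ and with a single random permutation as the key.*

The proof is given in Appendix A.

### C. Cache sizes that do not shrink with $K$

The range $M\le1/(SK+1)$ shrinks as $K$ grows. To go beyond it, we replace the CFL sums by overlapping ones. The placement below exchanges the roles of caches and transmissions in the schemes of [9], [14]. That exchange is used in [12, Theorem 1] for demand-private caching, and here we combine it with (2).

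**Theorem 5.** *If $N\le 2K$ and $0<M<1/\sqrt S$, then*
$$R^*(M)\le\frac{(1-M)D}{1-SM^2}.$$

*Proof.* Take integers $n\ge NK$ and $1\le p<n$. Name $NK$ of the standard basis vectors of $\mathbb F^n$ as $e_{k,i}$, with $k\in[K]$ and $i\in[N]$. Let $\iota_{k,i}$ be contraction by the corresponding coordinate functional on the exterior algebra of $\mathbb F^n$. For a vector $w$ with coordinates $w_{k,i}$, it satisfies
$$\iota_{k,i}(w\wedge Y)=w_{k,i}\,Y-w\wedge\iota_{k,i}Y. \tag{5}$$

Put $u=\binom{n-1}{p}$ and $L=\binom np+(S-1)u$. With $G_i$ as before, write $G_iW_i=(Y_i,U_i)$, where $Y_i\in\bigwedge^p\mathbb F^n$ and $U_i\in\mathbb F^{(S-1)u}$. User $k$ stores $Z_k=\sum_i\iota_{k,i}Y_i$, which has $\binom n{p-1}$ symbols.

Given $\theta$, let $w=\sum_k e_{k,d_k}$. Since $w\neq0$, the map $Y\mapsto w\wedge Y$ has rank $u$. Let $v_i(1)$ be the coordinates of $w\wedge Y_i$ in a basis of the image, and cut $U_i$ into $v_i(2),\dots,v_i(S)$. Run the scheme of Subsection II-A on these blocks, for a $K$-set $P$ containing the demands.

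For each file, a database is told only the $u\times L$ matrix defining the block that it uses. As in Theorem 3, these matrices are independent and uniform of rank $u$, so the scheme is private. The users learn $U_i$ for $i\in P$, and $w\wedge Y_i$ for all $i$. By (5), user $k$ recovers
$$Y_{d_k}=w\wedge Z_k+\sum_i\iota_{k,i}(w\wedge Y_i).$$

Let $y=p/(S(n-p))$. Then $\binom{n-1}{p-1}=Suy$ and $L=Su(1+y)$, so the rate is $D/(1+y)$. Also,
$$\binom n{p-1}=\frac{n}{n-p+1}\binom{n-1}{p-1}\le(1+Sy)\,Suy.$$
So the cache size is at most $f(y)=y(1+Sy)/(1+y)$.

Every positive rational $y$ can occur, and $f$ is continuous and increasing. Hence $R^*(M)\le D/(1+y)$ for the real number $y>0$ with $f(y)=M$. This number satisfies $y\le M$ and $1-M=(1-Sy^2)/(1+y)$, which gives the claim. ∎

## IV. Optimality and Comparison with the Schemes in [1] and [8]

Fix any scheme, linear or not, with cache size $M$ and rate $R$, and put $\mu=1-M$. In this section and in Appendix B, all entropies are **conditioned on $\Omega$** and measured in units of one file. For $T\subseteq[N]$, define
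$$h(T)=\sum_{s=1}^S H(A_s\mid W_{T^c}),\qquad x(T)=H(A\mid W_{T^c}).$$
Since the files are independent of $\Omega$, the $s$-th term of $h(T)$ is determined by the distribution of $Q_s$. By privacy, $h(T)$ does not depend on $\theta$, although $x(T)$ may. For every $\theta$,
$$h(T)/S\le x(T)\le h(T)\le R. \tag{6}$$

Let $h_b$ be the average of $h(T)$ over the sets of size $b$, so that $h_0=0$. For $i\notin T$, independence of the files gives
$$h(T\cup\{i\})-h(T)=\sum_s I\big(W_i;\,A_s,W_{(T\cup\{i\})^c}\big).$$
The right side does not increase as $T$ grows. Hence $h_b$ is concave in $b$.

### A. The optimal rate for small caches

We adapt the recursion of [3], [4] to caches that the databases do not know. If $i=d_k$, then $H(W_i\mid A)\le H(Z_k)\le M$, so $I(W_i;A)\ge\mu$. Thus for every demanded file $i\notin T$,
$$x(T\cup\{i\})-x(T)=I\big(W_i;\,A,W_{(T\cup\{i\})^c}\big)\ge\mu. \tag{7}$$
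Let the demands be distinct and form the set $P$. Then (6) and (7) give
$$h(T)\ge|T\cap P|\,\mu+h(T\setminus P)/S.$$
Averaging over the pairs with $T\subseteq P$, or over those with $P\subseteq T$, yields
$$h_b\ge b\mu\quad(b\le K),\qquad h_b\ge K\mu+h_{b-K}/S\quad(b\ge K). \tag{8}$$

Write $N=tK+r$ with $t\ge1$ and $1\le r\le K$, and define
$$\eta=h_r-r\mu,\qquad \varepsilon=R-K\mu-h_{N-K}/S.$$
Both are nonnegative by (6) and (8). Apply the second part of (8) to $h_{N-K}$ a total of $t-1$ times. Since $D=K(1+\dots+S^{1-t})+rS^{-t}$, we obtain
$$R-(1-M)D\ \ge\ \varepsilon+S^{-t}\eta\ \ge\ 0. \tag{9}$$

**Theorem 6.** *For all $N>K$ and $0\le M<1$, we have $R^*(M)\ge(1-M)D$ and $R^*_{\rm lin}(M)\ge(1-M)D_{\rm lin}$. If $M\le1/(SK+1)$, then*
$$R^*_{\rm lin}(M)=(1-M)D_{\rm lin}.$$
*If in addition $N\le 2K$ or $K\mid N$, then*
$$R^*(M)=(1-M)D.$$

*Proof.* The first inequality is (9). For the second, take a linear scheme and put $\ell=L-\lfloor ML\rfloor\ge(1-M)L$. For each $K$-set $P$, fix a demand vector whose entries form $P$.

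Fix a realization of $\Omega$ and let $i=d_k$. The linear forms in $A$ and $Z_k$ together span all $L$ coordinates of $W_i$, and $Z_k$ contributes at most $\lfloor ML\rfloor$ forms. Hence $J_iW_i$ is a linear function of $A$ alone, for some $\ell\times L$ matrix $J_i$ of rank $\ell$ over $\mathbb F$.

There are finitely many $\ell\times L$ matrices $J$ of rank $\ell$ over $\mathbb F$. For each, $\det(J\Phi)$ is a nonzero polynomial in the entries of an $L\times\ell$ matrix $\Phi$. Over a large enough extension field, a single $\Phi$ therefore makes every $J\Phi$ invertible.

Now let one user draw the key and the queries, and let the databases answer on the files $W_i=\Phi V_i$. The user recovers $J_i\Phi V_i$, and hence $V_i$, for every $i\in P$ without any cache. This is a linear MPIR scheme of cost $RL/\ell\le R/(1-M)$, which proves the second inequality.

Theorems 2 and 3 give $R^*_{\rm lin}(M)\le(1-M)D_{\rm lin}$ for rational $M\in(0,1/(SK+1)]$. Irrational values follow by approximation from below. At $M=0$ we use the MPIR scheme itself. The last claim now follows from Theorem 1. ∎

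### B. Where the formula ends

Suppose that (9) is nearly tight. The next lemma shows that the average database must then reveal about $KM$ of a file, given all the other files. Concavity limits how much it can reveal, and this bounds $M$.

**Lemma 2.** *Every scheme satisfies $h_1/S\ge K(M-\eta-\varepsilon)$.*

The proof is given in Appendix B.

**Theorem 7.** *If $K<N<2K$, then*
$$R^*(M)\ge(1-M)D+\frac1{S+1}\Big(M-\frac1{SK+1}\Big).$$
*If $K\mid N$, then*
$$R^*(M)\ge(1-M)D+S^{1-N/K}\Big(M-\frac1{S+K}\Big).$$
*In particular, for $K<N<2K$ and for $K=1$, we have $R^*(M)=(1-M)D$ if and only if $M\le 1/(SK+1)$.*

*Proof.* Put $\Delta=R-(1-M)D$.

**For $K<N<2K$:** Here $t=1$ and $1\le r<K$. Concavity and (8) give
$$(K-1)h_r\ge(K-r)h_1+(r-1)h_K\ge(K-r)h_1+(r-1)K\mu.$$
Substituting $h_r=r\mu+\eta$, we get
$$h_1\le\mu+\frac{K-1}{K-r}\,\eta\le\mu+K\eta.$$
By Lemma 2, $SK(M-\eta-\varepsilon)\le 1-M+K\eta$. Using (9),
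$$(SK+1)M-1\le(S+1)K\eta+SK\varepsilon\le(S+1)SK\Big(\frac\eta S+\varepsilon\Big)\le(S+1)(SK+1)\Delta.$$

**For $K\mid N$:** Here $r=K$, $t=N/K-1$ and $h_K=K\mu+\eta$. By (8), $h_{K+1}-h_K\ge h_1/S-\eta$. Concavity then gives
$$K\mu+\eta-h_1=h_K-h_1\ge(K-1)(h_1/S-\eta).$$
This says that $(S+K-1)h_1/S\le K(\mu+\eta)$. By Lemma 2,
$$(S+K-1)(M-\eta-\varepsilon)\le1-M+\eta.$$
Using (9) again,
$$(S+K)M-1\le(S+K)(\eta+\varepsilon)\le(S+K)S^t\Delta.$$

The last statement follows from these bounds and Theorem 6, since $S+K=SK+1$ when $K=1$. ∎

**Note.** The endpoint $1/(SK+1)$ need not be best possible when $N=2K$. For $(S,N,K)=(2,4,2)$, Example 3 and Theorem 7 place the true endpoint in $[3/13,\,1/4]$. We do not determine it in general for $N\ge2K\ge4$. If $N>2K$ and $K\nmid N$, our exact result concerns linear schemes only and is expressed through $D_{\rm lin}$.

### C. Comparison with the earlier placements

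The following bound extends the single-user bound of [5].

**Theorem 8.** *Every scheme with broadcast size $B$ satisfies $R\ge(1-B/N)D$. In particular,*
$$R\ge\Big(1-\frac{KM}{N}\Big)D \tag{10}$$
*if the broadcast is divided among the caches as in [1], or if the caches are fixed functions of the files as in [8].*

*Proof.* Let $h'(T)=\sum_sH(A_s\mid W_{T^c},Z)$. Since $Z$ is a function of the files alone, $h'(T)$ does not depend on $\theta$. If the demands are distinct and form the set $P$, then $A$, $Z$ and $\Omega$ determine $W_P$. Therefore
$$h'(T)\ge H(A\mid W_{T^c},Z)\ge H(W_{T\cap P}\mid W_{T^c},Z)+h'(T\setminus P)/S.$$
Order the files by a permutation $\pi$. Starting from $T=[N]$, apply this inequality repeatedly, removing the next $\min\{K,|T|\}$ files at each step. This gives
$$R\ge\sum_{n=1}^N S^{-\lfloor(n-1)/K\rfloor}\,H\big(W_{\pi(n)}\mid W_{\pi(1)},\dots,W_{\pi(n-1)},Z\big).$$

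Let $g_n$ be the average of the $n$-th entropy over all $\pi$. The sequence $g_n$ is nonincreasing, and its sum is $H(W_{[N]}\mid Z)\ge N-B$. The weights are also nonincreasing, and their sum is $D$. Chebyshev's sum inequality gives $R\ge D(N-B)/N$.

In both special cases, the caches are obtained from a broadcast of size at most $KM$. ∎

The rate $(1-M)D$ thus requires $B\ge NM$, so the users must hear more than they jointly store. Under the hypotheses of the last part of Theorem 6, the proposed scheme saves $MD$, whereas the placements of [1] and [8] can save at most $(K/N)MD$.

The table gives some values at $M=1/(SK+1)$. The PD column is the lower convex envelope of $(0,D)$ and the points of [8, Theorem 2].

| $(S,N,K)$ | $M$ | No cache | PD scheme | Bound (10) | Proposed (optimal) |
|---|---|---|---|---|---|
| $(2,3,2)$ | $1/5$ | $2.5$ | $2.283$ | $2.167$ | $2$ |
| $(2,5,3)$ | $1/7$ | $4$ | $3.823$ | $3.657$ | $3.429$ |
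| $(2,6,2)$ | $1/5$ | $3.5$ | $3.332$ | $3.267$ | $2.8$ |

## Appendix A: Proof of Theorem 4

Put
$$n=K(S^N-1),\qquad u=K(S^{N-1}-1),\qquad L=Su+S-1.$$
Encode every file with the same linear $[n,L]$ MDS code, and denote the coded symbols by $W_i(z)$, $z\in[n]$. From the broadcast, the users can compute $\sum_iW_i(z)$ for every $z$.

**Placement phase:** The key is a uniformly random ordering of $[n]$. Let $X_1,\dots,X_K$ be its first $K$ groups of $S-1$ positions. User $k$ stores $\sum_iW_i(z)$ for $z\in X_k$. The cache size is $(S-1)/L$, which is the stated $M$.

**Labels:** Let $P=\{i_1,\dots,i_K\}$ contain the demands. A *label* is a vector $\lambda\in\{0,1,\dots,S\}^N$. Its *$s$-pattern* is the set
$$\{i\in P:\lambda_i=s\}\cup\{j\notin P:\lambda_j=1\}.$$

Define a chain $c_0,c_1,\dots,c_{K(S-1)}$ in $[S]^N$ as follows. Start from the all-ones vector, and increase the entries $i_1,\dots,i_K,i_1,\dots$ by one, one entry per step. Let $c'_q$ be obtained from $c_q$ by setting to $0$ the entry in which it differs from $c_{q-1}$. Call this entry the *hole* of $c_q'$. Each $i\in P$ is the hole of exactly $S-1$ of these labels.

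Let $\mathcal L$ be obtained from $[S]^N$ by removing all the $c_q$ and adding all the $c'_q$. It has $S^N-1$ elements.

*Claim.* For every $s$, each proper subset $U\subsetneq[N]$ is the $s$-pattern of exactly $(S-1)^{N-|U|}$ labels in $\mathcal L$, and $[N]$ is the $s$-pattern of none.

In $[S]^N$, every $U\subseteq[N]$ occurs $(S-1)^{N-|U|}$ times. Let $q_s=K(s-1)$, so that $c_{q_s}$ has $s$-pattern $[N]$. If $q\le q_s$, the entry of $c_{q-1}$ at the hole of $c'_q$ is less than $s$, so $c'_q$ has the same $s$-pattern as $c_{q-1}$. If $q>q_s$, the entry of $c_q$ at that hole exceeds $s$, so $c'_q$ has the same $s$-pattern as $c_q$. The added labels thus restore all the removed patterns except that of $c_{q_s}$. This proves the claim.

**Delivery phase:** Take $K$ copies of $\mathcal L$. List these $n$ labels in an order that depends only on $\theta$, with the following property. For each $k\in[K]$, the $k$-th group of $S-1$ labels consists of those in the $k$-th copy whose hole is $d_k$. Assign this list to the positions in the order given by the key.

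Let $I_{s,i}$ be the set of positions whose label has an $s$-pattern containing $i$. By the claim, $|I_{s,i}|=u$. Let $v_i(s)$ list the symbols $W_i(z)$, $z\in I_{s,i}$, in increasing order of $z$. For $j\notin P$, we have $v_j(s)=v_j(1)$.

Database $s$ receives $(I_{s,1},\dots,I_{s,N})$. Database $1$ sends all the $v_i(1)$. Database $s\ge2$ sends $\sum_i\Gamma_{a,i}v_i(s)$ for $a\in[K]$, which equals (2). The rate is $DSu/L=(1-M)D$.

**Decoding:** The users learn $W_i(z)$ for $i\in P$ at the $Su$ positions with $\lambda_i\ne0$. They learn $W_j(z)$ for $j\notin P$ at the positions with $\lambda_j=1$.

A position in $X_k$ has $\lambda_{d_k}=0$, has $\lambda_i\neq0$ for all other $i\in P$, and has $\lambda_j=1$ for all $j\notin P$. So the cache gives user $k$ another $S-1$ coded symbols of $W_{d_k}$. It now has $L$ distinct coded symbols and can decode.

**Privacy:** The query to database $s$ is a fixed function of the sequence of $s$-patterns of the positions $1,\dots,n$. Since the key is uniform, this sequence is a uniformly random arrangement of a multiset. By the claim, the multiset does not depend on $\theta$. ∎

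## Appendix B: Proof of Lemma 2

Let $\zeta$ be the average of $H(Z_{1:K}\mid W_{-j})$ over $j\in[N]$. We bound $\zeta$ from above using demands that omit $j$, and from below using demands that include $j$. This is legitimate because an entropy involving only caches and files is determined by the distribution of $\kappa$, and so does not depend on $\theta$.

All demand vectors below have distinct entries, which form the set $P$. Define
$$\varepsilon(P)=R-K\mu-h(P^c)/S.$$
Its average over all $K$-sets $P$ is $\varepsilon$.

Let $P_k=\{d_1,\dots,d_k\}$. Since $W_{P_k}$ is determined by $A$ and $Z_{1:k}$,
$$H(Z_{1:k}\mid A,W_{P_k})=H(Z_{1:k}\mid A)-H(W_{P_k}\mid A)\le I(W_{P_k};A)-k\mu.$$
The files are independent and $I(W_i;A)\ge\mu$ for $i\in P$, so
$$I(W_P;A)\ge I(W_{P_k};A)+(K-k)\mu.$$
Also, $I(W_P;A)=x([N])-x(P^c)\le R-x(P^c)$. Together with (6), these give, for every $k\in[K]$,
$$H(Z_{1:k}\mid A,W_{P_k})\le R-K\mu-x(P^c)\le\varepsilon(P). \tag{11}$$

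**Upper bound.** For each $s$, the first inequality in (11), with $k=K$, gives
$$\begin{aligned}
H(Z_{1:K}\mid A_s,W_P)&\le H(A\mid A_s,W_P)+H(Z_{1:K}\mid A,W_P)\\
&\le \big(x(P^c)-H(A_s\mid W_P)\big)+\big(R-K\mu-x(P^c)\big).
\end{aligned}$$
The average of the right side over $s$ is $\varepsilon(P)$. If $j\notin P$, then $W_{-j}$ includes $W_P$, and so
$$H(Z_{1:K}\mid W_{-j})\le\frac1S\sum_s\big[H(A_s\mid W_{-j})+H(Z_{1:K}\mid A_s,W_P)\big]\le\frac{h(\{j\})}S+\varepsilon(P).$$
Averaging over all pairs $(j,P)$ with $j\notin P$ yields
$$\zeta\le h_1/S+\varepsilon. \tag{12}$$

**Lower bound.** By the chain rule,
$$H(Z_{1:K}\mid W_{-j})=\sum_{k=1}^KH(Z_k\mid Z_{1:k-1},W_{-j}).$$
To bound the $k$-th term, take a demand vector with $d_k=j$. Then
$$\begin{aligned}
H(Z_k\mid Z_{1:k-1},W_{-j})&\ge H(W_j\mid A,Z_{1:k-1},W_{-j})\\
&\ge H(W_j\mid A,W_{-j})-H(Z_{1:k-1}\mid A,W_{-j})\\
&\ge 1-x(\{j\})-H(Z_{1:k-1}\mid A,W_{P_{k-1}}).
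\end{aligned}$$
The first step holds because $A$ and $Z_k$ determine $W_j$. The third holds because $I(W_j;A\mid W_{-j})=x(\{j\})$ and $j\notin P_{k-1}$.

The last entropy is zero for $k=1$, and is at most $\varepsilon(P)$ for $k\ge2$ by (11). Moreover, for any $r$-set $T$ with $j\in T\subseteq P$, (6) and (7) give
$$x(\{j\})\le h(T)-(r-1)\mu.$$

Choose $j$ uniformly, then a uniform vector of distinct demands with $d_k=j$, and then a uniform such $T$. By symmetry, $P$ is a uniform $K$-set and $T$ is a uniform $r$-set. The average of $x(\{j\})$ is therefore at most $h_r-(r-1)\mu=\mu+\eta$.

So the average of the $k$-th term is at least $M-\eta$ for $k=1$, and at least $M-\eta-\varepsilon$ for $k\ge2$. Summing over $k$,
$$\zeta\ge K(M-\eta)-(K-1)\varepsilon. \tag{13}$$
Combining (12) and (13) proves the lemma. ∎
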